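\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}

\title[Global linearization of semilinear waves by feedback]{On the global linearization by feedback of multidimensional waves with a Lipschitz nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 93D15; Secondary 93B18, 35L71, 93C20}
\keywords{rapid stabilization, feedback linearization, Gramian, semilinear wave equation, boundary control}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Do}{\mathcal{D}}
\newcommand{\Cont}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
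\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{deff}{Definition}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}
\newtheorem*{rks}{Remarks}

\begin{document}

\begin{abstract}
We study the equation $y''-\Delta y=f(y)$ in a smooth bounded domain of dimension at least two, with a Dirichlet control on a part of the boundary satisfying the multiplier condition. Let $f$ be globally Lipschitz with $f(0)=0$; no sign or smallness condition is imposed. For every sufficiently large $\om$ we construct a static state feedback whose closed-loop flow is conjugate, by a bi-Lipschitz homeomorphism of the whole state space, to the free wave group multiplied by $e^{-2\om t}$. In particular, any two solutions approach each other at exactly the rate $2\om$. The homeomorphism is a nonlinear controllability Gramian with a correction of finite rank. We estimate its Lipschitz constants and deduce a semiglobal result when $f'(y)=o(\log^{3/2}|y|)$. For Lipschitz $f$ and a distributed control near the same part of the boundary, the feedback is globally Lipschitz on the energy space.
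\end{abstract}
\maketitle

\section{Introduction}

Consider a control system of the form
\begin{equation}\label{openloop}
\begin{cases}
x'(t)=Ax(t)+N(x(t))+Bu(t),\\
x(0)=x_0,
\end{cases}
\end{equation}
in which $A$ is skew-adjoint, $N$ is a nonlinear map vanishing at the origin and the control operator $B$ may be unbounded. The problem of rapid stabilization is to find a law
\begin{equation}\label{feedback}
u(t)=F(x(t))
\end{equation}
under which the solutions decay at an exponential rate that is as large as we wish.

When $N=0$ and the system is exactly controllable, such a law is obtained by inverting a weighted Gramian. The method originates in \cite{Lukes}, \cite{Kleinman}, \cite{Slemrod}. It was extended to boundary controls by V.~Komornik \cite{K97} and studied further in \cite{Urquiza}, \cite{AV1}, \cite{Nguyen}. A.~Vest \cite{AV2} used the fact that the Gramian conjugates the closed-loop operator to a bounded perturbation of $-A^*$ to analyze the domain of this operator and the decay rate. For the infinite-horizon Gramian $\Lambda$ of J.~M.~Urquiza \cite{Urquiza}, the closed-loop group is exactly $\Lambda e^{-2\om t}e^{tA}\Lambda^{-1}$.

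Much less is known when $N\ne 0$. A linear feedback generally gives only a local result. For semilinear waves in several dimensions, the stabilization of large data has been obtained by damping, under a sign condition on the nonlinearity and at a rate that cannot be prescribed (see e.g., \cite{DLZ}, \cite{JL}). In contrast, exact controllability needs no sign condition. It holds for all data when the nonlinearity is Lipschitz, and even when it grows like $|y|\log^p|y|$ with $p<3/2$ (see \cite{Z90}, \cite{LT91}, \cite{CLM} and their references). To our knowledge, these controllability theorems had no counterpart for static feedbacks in dimension $d\ge2$.

The aim of this paper is to provide such a counterpart, and to show that the conjugacy of the linear theory persists globally. Consider the equation $y''-\Delta y=f(y)$ in a smooth bounded domain of $\R^d$, $d\ge2$, with a Dirichlet control satisfying the multiplier condition. Assume that $f(0)=0$ and that $f$ is $L$-Lipschitz, $L\ge1$. For every $\om\ge4\sqrt L$, we construct a feedback \eqref{feedback} and a homeomorphism $\Phi$ of $L^2\times H^{-1}$ such that the closed-loop solutions are
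\begin{equation}\label{conj}
x(t)=\Phi\big(e^{-2\om t}e^{tA}\Phi^{-1}(x_0)\big),\qquad t\in\R,
\end{equation}
for all initial data. Here $e^{tA}$ is the free wave group, and $\Phi$, $\Phi^{-1}$ are Lipschitz with constant $\exp(c(\om+L^{2/3}))$, where $c$ depends only on the geometry (Theorem \ref{thmwave}). Thanks to this estimate, if $f'(y)=o(\log^{3/2}|y|)$ and $\om$ is large, we still obtain \eqref{conj} for $t\ge0$ and all data of norm at most $e^{\om}$ (Theorem \ref{thmlog}). For Lipschitz $f$ we also treat distributed controls (Theorem \ref{thmint}).

Our starting point is the computation of the Gramian described in \cite{K97} and \cite[\S3.2]{AV2}: one solves the free adjoint problem, forms a weighted control, and solves the state equation backward in time. If the nonlinear term is kept in the last step, the resulting map still sends linear trajectories to controlled trajectories. The difficulty is to make it bijective. A Carleman estimate provides a contraction, as in \cite{CLM}, but its weight depends on time, so that the corresponding controls do not come from a static law. We show that only a part of finite rank of these controls is needed, and that the finitely many numbers which determine this part can be stored in high modes of the state. This is the content of section \ref{Linear}. In section \ref{Closed} we construct $\Phi$ and study the closed-loop problem in an abstract framework. Section \ref{Wave} deals with the wave equation.

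\begin{rks}${}$
\begin{itemize}
\item In finite dimension, N.~Kazantzis and C.~Kravaris \cite{KK} obtained a feedback and a local conjugacy to a stable linear system in a single step. Local linearizing transformations for one-dimensional parabolic and hyperbolic equations are built in \cite{VK} and \cite{Krstic}. For linear systems, related transformations are studied in \cite{HL} and \cite{GHMXZ}.
\item One-dimensional semilinear hyperbolic systems can be stabilized by the method of characteristics \cite{SA}. Our argument uses the clustering of eigenvalues and does not cover $d=1$.
\item With a boundary control, $F$ is only defined on a dense subset of the state space, as in the linear case. The sense in which the closed-loop problem is well posed is given in Theorem \ref{thmWP}.
\end{itemize}
\end{rks}

\section{Hypotheses and notations}\label{Hyp}

The spaces $H$, $U$ and $Y$ are real separable Hilbert spaces, identified with their duals. We write $|.|$ and $(.\,,.)$ for their norms and scalar products, and $\|.\|$ for operator norms. The domain $\Do(A)$ carries the graph norm, and we keep the letter $A$ for the extension $H\to\Do(A)'$. A \emph{solution} is a continuous $H$-valued function satisfying the equation in $\Do(A)'$. We denote by $H_{\le r}$ the spectral subspace of $-A^2$ associated with $[0,r^2]$, and by $H_{>r}$ its orthogonal complement.

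We fix $T>0$, $L\ge1$ and $\om\ge1$, we set
\begin{equation*}
\delta:=\frac1{16L},
\end{equation*}
and we make the following assumptions.
\begin{itemize}
\item[\bf(H1)] The operator $A$ is skew-adjoint in $H$, with compact resolvent. There exist $d>1$ and $c_0>0$ such that $c_0^{-1}r^d\le\dim H_{\le r}\le c_0r^d$ for large $r$.
\item[\bf(H2)] $B\in\Cont(U,\Do(A)')$, and there exist $c_1,c_2>0$ such that
\begin{equation*}
c_1|\xi|^2\le\int_0^T|B^*e^{tA}\xi|^2\ud t\le c_2|\xi|^2,\qquad \xi\in\Do(A).
\end{equation*}
\item[\bf(H3)] $C\in\Cont(H,Y)$, $J\in\Cont(Y,\Do(A))$, and $f:Y\to Y$ is $L$-Lipschitz with $f(0)=0$.
\item[\bf(H4)] There exist a weight $\rho\in C^1([0,T];\Cont(Y))$ with invertible values and a bounded linear operator $K_0:L^2(0,T;Y)\to L^2(0,T;U)$ with two properties. First,
\begin{equation*}
|\rho(t)(f(y)-f(\tilde y))|\le L|\rho(t)(y-\tilde y)|
\end{equation*}
for all $t,y,\tilde y$. Second, for every $g$, the solution of $x'=Ax+Jg+BK_0g$, $x(0)=0$, satisfies
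\begin{equation*}
x(T)=0,\qquad \|\rho Cx\|_{L^2(0,T;Y)}\le\delta\|\rho g\|_{L^2(0,T;Y)}.
\end{equation*}
\item[\bf(H5)] $\displaystyle\int_0^\infty e^{-\om t}\|Ce^{-tA}J\|\ud t\le\delta$.
\end{itemize}

\begin{rks}${}$
\begin{itemize}
\item Hypothesis (H2) consists of the usual inverse and direct inequalities. The latter defines $B^*e^{tA}\xi$ in $L^2_{\rm loc}(\R;U)$ for every $\xi\in H$.
\item The nonlinear term will be $N(x)=Jf(Cx)$, up to a small perturbation. Hypothesis (H4) is the dual form of a Carleman estimate, and (H5) holds for all sufficiently large $\om$.
\end{itemize}
\end{rks}

In order to keep track of the constants, we set
\begin{equation*}
\Theta:=2+L+e^{\om}+\|K_0\|+\sup_{0\le t\le T}\big(\|\rho(t)\|+\|\rho'(t)\|+\|\rho(t)^{-1}\|\big).
\end{equation*}
A number is called \emph{moderate} if it is at most $\Theta^c$, with $c$ depending only on $A,B,C,J,T$. An operator is moderate if its norm is. We write $a\lesssim b$ when $a$ is at most a moderate multiple of $b$. Several parameters will be chosen one after the other. The implicit constants never depend on a parameter that has not yet been fixed.

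\medskip
{\bf The backward problem.}
Let $L^2_\om$ be the space of functions on $(0,\infty)$, with values in a given Hilbert space, such that $\|v\|_\om:=\|e^{\om t}v\|_{L^2}<\infty$. Let $H^k_\om$ be the corresponding Sobolev spaces, and $\tau_tv:=v(t+\cdot)$ the left shifts. We denote by $\cX$ the space of continuous functions $x:[0,\infty)\to H$ such that
\begin{equation*}
\|x\|_{\cX}:=\|x\|_\om+\sup_{t\ge0}e^{\om t}|x(t)|<\infty.
\end{equation*}
For $h\in L^2_\om(H)$ and $u\in L^2_\om(U)$ we set
\begin{equation*}
Gh(t):=-\int_t^\infty e^{(t-s)A}h(s)\ud s,\qquad
Xu(t):=-\int_t^\infty e^{(t-s)A}Bu(s)\ud s.
\end{equation*}
By (H2), $|Xu(t)|\le\sqrt{c_2}\sum_{j\ge0}\|\tau_{t+jT}u\|_{L^2(0,T)}$, and a similar bound holds for $G$. Hence $G$ and $X$ are moderate operators with values in $\cX$. They commute with the shifts. As free solutions have constant norm, $Gh+Xu$ is the only solution in $\cX$ of $x'=Ax+h+Bu$. By (H5) and (H3),
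\begin{equation}\label{GJ}
\|CGJg\|_\om\le\delta\|g\|_\om,\qquad \|AGJg\|_{\cX}\lesssim\|g\|_\om .
\end{equation}

Put $R:=(A+\om)^{-1}$ and $E:=RB\in\Cont(U,H)$. Integrating by parts as in \cite[\S3.2]{AV2}, we get
\begin{equation}\label{IBP}
Xu=RX(u'+\om u)-Eu,\qquad u\in H^1_\om(U).
\end{equation}
Moreover, the inequality $|v(0)|^2\lesssim\|v\|_{L^2(0,T)}\|v\|_{H^1(0,T)}$, applied to $v(t)=B^*e^{tA}\xi$, gives
\begin{equation}\label{trace}
|B^*\xi|^2\lesssim|\xi|\,(|\xi|+|A\xi|),\qquad\xi\in\Do(A).
\end{equation}

\medskip
{\bf The linear Gramian.}
For $\xi\in H$ we define
\begin{equation*}
u_\xi(t):=-B^*e^{t(A-2\om)}\xi,\qquad \Lambda\xi:=Xu_\xi(0).
\end{equation*}
Then $(\Lambda\xi,\eta)=\int_0^\infty e^{-2\om t}(B^*e^{tA}\xi,B^*e^{tA}\eta)\ud t$. Thus $\Lambda$ is self-adjoint, $\Lambda\ge c_1e^{-2\om T}$, and both $\Lambda$ and $\Lambda^{-1}$ are moderate. Since $X$ commutes with the shifts,
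\begin{equation*}
Xu_\xi(t)=\Lambda e^{t(A-2\om)}\xi .
\end{equation*}
For $\xi\in\Do(A)$, formula \eqref{IBP} reads $\Lambda\xi=R\Lambda(A-\om)\xi+EB^*\xi$. As $R^*=(\om-A)^{-1}$, this is the Lyapunov equation
\begin{equation}\label{Lyap}
\Lambda R^*+R\Lambda=EE^*.
\end{equation}
Finally, we define a moderate operator $Q$ in $\cX$ by
\begin{equation*}
Qx(t):=x(t)-\Lambda e^{t(A-2\om)}\Lambda^{-1}x(0).
\end{equation*}
It brings the initial value of a solution to zero by adding a suitable $u_\xi$ to its control.

\section{On a modification of the linear Gramian}\label{Linear}

Throughout this section the nonlinear term is replaced by a given source $Jg$.

\subsection{A correction of finite rank}

We first show that the estimate of (H4) is recovered, up to a constant factor, by adding finitely many damped oscillations to the controls $u_\xi$.

\begin{lem}\label{lemrank}
There exist
\begin{itemize}
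\item a Hilbert norm $\|.\|_*$ on $L^2_\om(Y)$, with $\|g\|_\om\lesssim\|g\|_*\lesssim\|g\|_\om$, for which $g\mapsto f\circ g$ is $L$-Lipschitz;
\item a Euclidean space $Z$ of moderate dimension $2m$, a moderate skew-adjoint operator $\Sigma$ in $Z$, and a moderate operator $V:Z\to U$ with range in $B^*\Do(A)$;
\item a moderate operator $\ell:L^2_\om(Y)\to Z$ with $\|t\mapsto\ell\tau_tg\|_{H^2_\om}\lesssim\|g\|_\om$,
\end{itemize}
such that, with the notation $e_z(t):=e^{t(\Sigma-2\om)}z$,
\begin{equation}\label{eightdelta}
\|CQ(GJg+XVe_{\ell g})\|_*\le8\delta\|g\|_*,\qquad g\in L^2_\om(Y).
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: the norm.} By (H2), the map $u\mapsto Xu(0)$ from $L^2(0,T;U)$ to $H$ has a bounded right inverse $K_1$, depending only on $A,B,T$. Functions on $(0,T)$ are extended by zero. We write $g=g_0+g_1$ with $g_0=g\mathbf 1_{(0,T)}$ and set
\begin{equation*}
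Kg:=K_0g_0-K_1\big(GJg_1(0)\big),\qquad x^i:=GJg_i+XKg_i,\qquad x:=x^0+x^1 .
\end{equation*}
The function $x^0$ is the solution considered in (H4), extended by zero. The function $x^1$ vanishes at $0$ and equals $GJg_1$ on $(T,\infty)$. In particular $x(0)=0$.

We extend the weight by $\rho(t):=\gamma e^{\om t}I$ for $t>T$, with $\gamma\ge1$, and we put $\|g\|_*:=\|\rho g\|_{L^2(0,\infty)}$. Then $f$ is $L$-Lipschitz for this norm. By (H4) and \eqref{GJ},
\begin{equation*}
\|Cx^0\|_*\le\delta\|g_0\|_*,\qquad \|\rho CGJg_1\|_{L^2(T,\infty)}\le\delta\|g_1\|_* .
\end{equation*}
The norms of $\rho Cx^1$ and $\rho CGJg_1$ in $L^2(0,T)$ are $\lesssim\|g_1\|_\om=\gamma^{-1}\|g_1\|_*$. We can therefore fix a moderate $\gamma$ such that
\begin{equation}\label{step1}
\|Cx\|_*\le2\delta\|g\|_*,\qquad\|CGJg_1\|_*\le2\delta\|g_1\|_* .
\end{equation}

\emph{Step 2: smoothing of the control.} We extend $x$, $g$ and $Kg$ by zero to negative times, and we set $\mu v(t):=\eps^{-1}\int_{t-\eps}^tv(s)\ud s$, where $0<\eps\le\min(1,T)$. The function $\mu x$ belongs to $\cX$, vanishes at $0$, and solves the equation with source $J\mu g$ and control $\mu Kg$. Hence
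\begin{equation*}
Q(GJg+X\mu Kg)=\mu x+QGJ(g-\mu g).
\end{equation*}
We have $g-\mu g=b'$, where $b(t):=\int_0^\eps(1-s/\eps)g(t-s)\ud s$, and $GJb'=Jb+AGJb$. By \eqref{GJ}, the last term above is $\lesssim\sqrt\eps\|g\|_*$ in $\cX$.

Let $0\le s\le t\le s+\eps$. Then $\|\rho(t)-\rho(s)\|\lesssim\eps e^{\om s}$, unless $t\in[T,T+\eps]$, in which case this norm is moderate. Consequently
\begin{equation*}
\|\rho\,\mu(Cx)-\mu(\rho Cx)\|_{L^2}\lesssim\sqrt\eps\|x\|_{\cX}\lesssim\sqrt\eps\|g\|_* .
\end{equation*}
Since $\mu$ is a contraction of $L^2$, \eqref{step1} allows us to fix $\eps$, with $1/\eps$ moderate, so that
\begin{equation}\label{step2}
\|CQ(GJg+X\mu Kg)\|_*\le3\delta\|g\|_* .
\end{equation}
The control $\mu Kg$ is supported in $[0,T+1]$, and its $H^1$ norm is $\lesssim\|g\|_*$.

\emph{Step 3: reduction to a finite rank.} If $g$ vanishes on $(0,T_1)$ with $T_1\ge T$, then $|GJg(0)|\lesssim e^{-\om T_1}\|g\|_*$. By \eqref{step1}, we can fix $T_1$, with $e^{\om T_1}$ moderate, so that $\|CQGJg\|_*\le3\delta\|g\|_*$ for all such $g$.

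Let $J^*$ be the adjoint of $J:Y\to H$. Given an integer $r$, let $\cF$ be the space of $C^1$ functions $\R\to J^*H_{\le r}$ which vanish outside $[0,T_1]$ and are polynomials of degree at most two on each interval $[jT_1/r,(j+1)T_1/r]$. Let $\la.\,,.\ra$ be the unweighted scalar product of $L^2(0,\infty;Y)$, and let $\cF^\perp$ be the set of $g\in L^2_\om(Y)$ such that $\la g,\cF\ra=0$. For $0\le t\le T_1$ and a unit vector $e\in H$,
\begin{equation*}
\big(GJ(g\mathbf 1_{(0,T_1)})(t),e\big)=-\la g,\psi\ra,\qquad
\psi(s):=\mathbf 1_{(t,T_1)}(s)J^*e^{(s-t)A}e .
\end{equation*}
Recall that $AJ$ is bounded. If $e\in H_{>r}$, this gives $|\psi|\lesssim1/r$. If $e\in H_{\le r}$, it shows that, apart from two jumps, $\psi$ is bounded and Lipschitz with moderate constants. In that case, take the quadratic B-splines supported in $[0,T_1]$, and combine them with the values of $\psi$ at the centers of their supports as coefficients. We obtain an element of $\cF$ at distance $\lesssim r^{-1/2}$ from $\psi$ in $L^2$. It follows that
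\begin{equation*}
\|GJ(g\mathbf 1_{(0,T_1)})\|_{\cX}\lesssim r^{-1/2}\|g\|_*,\qquad g\in\cF^\perp .
\end{equation*}
We can thus fix a moderate $r$ such that $\|CQGJg\|_*\le4\delta\|g\|_*$ on $\cF^\perp$.

Let $\pi$ be the projection with kernel $\cF^\perp$ which is orthogonal for $\|.\|_*$. Applying \eqref{step2} to $\pi g$ and the last estimate to $g-\pi g$, we find
\begin{equation}\label{step3}
\|CQ(GJg+X\mu K\pi g)\|_*\le7\delta\|g\|_* .
\end{equation}
By (H1), $\dim\cF$ is moderate. If $(\phi_j)$ is a basis of $\cF$, orthonormal for $\la.\,,.\ra$, then
\begin{equation*}
\mu K\pi g=\sum_j\la g,\phi_j\ra u_j,\qquad u_j:=\mu K\pi\phi_j,\qquad\|u_j\|_{H^1}\lesssim1 .
\end{equation*}
The inverse inequality for piecewise polynomials gives $\|\phi_j\|_{H^2(\R)}\lesssim1$. Letting the derivatives fall on $\phi_j$, we see that $t\mapsto\la\tau_tg,\phi_j\ra$ has norm $\lesssim\|g\|_\om$ in $H^2_\om$.

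\emph{Step 4: damped oscillations.} For an integer $k\ge T+1$, let $p_j$ be the even $2k$-periodic function equal to $e^{2\om t}u_j(t)$ on $[0,k]$. Then $\|u_j-e^{-2\om t}p_j\|_\om\lesssim e^{-k}$. The Fourier coefficients $\hat p_j(l)$ are moderate and satisfy $\sum_ll^2|\hat p_j(l)|^2\lesssim k$. Hence the Fourier sum of order $k^2$ approximates $p_j$ uniformly, with an error $\lesssim k^{-1/2}$.

For a moderate $k$, \eqref{step3} therefore remains true with $15\delta/2$ instead of $7\delta$ when $\mu K\pi g$ is replaced by a sum
\begin{equation*}
\sum_{i=1}^m\la g,\phi_{j(i)}\ra\,e^{-2\om t}\cos(\nu_it)\,v_i ,
\end{equation*}
in which $m$, $\nu_i$ and $|v_i|$ are moderate. The component of $v_i$ in $\ker B=(B^*\Do(A))^\perp$ has no effect. After an arbitrarily small perturbation, we may thus assume that $v_i\in B^*\Do(A)$, the constant being now $8\delta$.

It remains to take $Z:=(\R^2)^m$, to let $e^{t\Sigma}$ rotate the $i$-th plane through the angle $\nu_it$, and to set $Vz:=\sum_iz_{i,1}v_i$ and $(\ell g)_i:=(\la g,\phi_{j(i)}\ra,0)$.
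\end{proof}

\subsection{Storing a signal in the high modes}

The parameter $z\in Z$ adds $2m$ degrees of freedom to the controls, whereas a static feedback has only the state at its disposal. We shall therefore remove $2m$ high modes from the family $u_\xi$. In the next lemma, the operator $P$ reads the corresponding coordinates of the state. The operator $W$ writes a slowly varying signal in these coordinates, and produces only a very small state.

\begin{lem}\label{lemstore}
There exist a moderate $n_0$ and a constant $c$, depending only on $A$, such that for every integer $n\ge n_0$ we can find
\begin{itemize}
\item a number $\lambda\in[n,n^c]$ and an $A$-invariant subspace $H_c\subset H_{\le\lambda+1}$;
\item a skew-adjoint operator $A_1$, equal to $A$ on $H_c^\perp$, with $\|A_1-A\|\le1/n$, and an $A_1$-invariant subspace $Z_1\subset H_c$ of dimension $2m$;
\item an operator $P\in\Cont(H,Z)$ and an isometry $W:Z\to U$ with range in $B^*\Do(A)$,
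\end{itemize}
with the following properties. If $u^1_\xi(t):=-B^*e^{t(A_1-2\om)}\xi$ and $\Lambda_1\xi:=Xu^1_\xi(0)$, then
\begin{gather}
\|\Lambda_1-\Lambda\|\lesssim1/n,\qquad\|\Lambda_1^{-1}\|\lesssim1,\qquad\ker P=\Lambda_1(Z_1^\perp),\label{storeA}\\
\|P\|\lesssim\lambda,\qquad\|PR\|\lesssim1,\qquad\|PE-W^*\|\lesssim1/n,\label{storeB}\\
\|XWa\|_{\cX}\lesssim n^{-1/2}\|a\|_{H^1_\om},\qquad a\in H^1_\om(Z).\label{storeC}
\end{gather}
The implicit constants do not depend on $n$.
\end{lem}

\begin{proof}
We take $n_0\ge\max(\om,2m)$ and we work in the complexified spaces.

\emph{Step 1: a cluster of eigenvalues.} For an integer $r>n$, the segment $i(n,r]$ contains $(\dim H_{\le r}-\dim H_{\le n})/2$ eigenvalues of $A$, and it is covered by $nr$ segments of length $1/n$. We take $r=n^c$, where $c$ is an integer with $c(d-1)>d+1$. By (H1), for large $n$ there exists $\lambda\in[n,n^c]$ such that the spectral subspace $\cE$ associated with $i[\lambda,\lambda+1/n]$ satisfies
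\begin{equation}\label{dimE}
\dim\cE\ge\dim H_{\le n}+2m .
\end{equation}
Let $H_c$ be the real space whose complexification is $\cE\oplus\overline{\cE}$. We define $A_1$ as $i\lambda$ on $\cE$, as $-i\lambda$ on $\overline\cE$, and as $A$ on $H_c^\perp$.

We have $\Lambda_1=\Lambda$ on $H_c^\perp$. For $\xi\in H_c$, Duhamel's formula gives
\begin{equation*}
u^1_\xi(t)-u_\xi(t)=\int_0^te^{-2\om s}u_{\eta(s)}(t-s)\ud s,\qquad\eta(s):=(A_1-A)e^{sA_1}\xi .
\end{equation*}
Thus $\|u^1_\xi-u_\xi\|_\om\lesssim|\xi|/n$. The first two assertions of \eqref{storeA} follow if $n_0$ is large enough.

\emph{Step 2: two consequences of the Lyapunov equation.} Set $\beta:=\lambda E^*\Lambda^{-1}$. Given $e\in\cE$, put $h:=\lambda Re\in\cE$ and $p:=\lambda\Lambda^{-1}e=\Lambda^{-1}(A+\om)h$. Since $\lambda\ge\om\ge1$, we have $|e|/3\le|h|\le|e|$. By \eqref{Lyap},
\begin{equation*}
|\beta e|^2=|E^*p|^2=2\re(h,p)=2\om(h,\Lambda^{-1}h)+2\re\big(h,\Lambda^{-1}(A-i\lambda)h\big),
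\end{equation*}
because $(h,\Lambda^{-1}h)$ is real. The last term is $\lesssim|h|^2/n$ in absolute value. Increasing $n_0$, we obtain
\begin{equation}\label{beta}
|e|\lesssim|\beta e|\lesssim|e|,\qquad e\in\cE .
\end{equation}
Equation \eqref{Lyap} also gives $R^*p=\Lambda^{-1}(E\beta e-h)$, so that $|R^*p|\lesssim|e|$. The same estimates hold on $\overline\cE$ by conjugation. Hence
\begin{equation}\label{onHc}
|\beta e|+\lambda|R^*\Lambda^{-1}e|\lesssim|e|,\qquad e\in H_c .
\end{equation}

\emph{Step 3: the operator $W$.} We choose successively $e_1,\dots,e_m\in\cE$ so that $w_j:=\beta e_j$ has norm $\sqrt2$ and is orthogonal to $B^*H_{\le n}$, to $w_i$ and $\overline{w_i}$ for $i<j$, and to $\overline{w_j}$. This is possible. Indeed, all the orthogonality conditions except the last are linear, and by \eqref{dimE} they define a complex space of dimension at least two. The last one is the vanishing of a complex quadratic form, which has a nonzero root in such a space. By \eqref{beta}, this root can be normalized, and $|e_j|\lesssim1$.

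The $2m$ vectors $\re w_j$, $\im w_j$ are orthonormal in $U$ and orthogonal to $B^*H_{\le n}$. Let $\iota:Z\to H_c$ send an orthonormal basis of $Z$ to the vectors $\re e_j$, $\im e_j$. Then $\iota$ is moderate, and $W:=\beta\iota$ is an isometry. Its range lies in $B^*\Do(A)$, since $E^*=B^*R^*$. The space $Z_1:=\iota Z$ has dimension $2m$, and it is invariant under $A_1$ because $A_1e_j=i\lambda e_j$.

As the range of $W$ is orthogonal to $B^*H_{\le n}$, the vectors $XWa(t)$ and $EWz$ always belong to $H_{>n}$. On this space $\|R\|\le1/n$, and $\|E^*\|\lesssim n^{-1/2}$ by \eqref{trace}. Thus $\|EW\|\lesssim n^{-1/2}$, and \eqref{storeC} follows from \eqref{IBP}.

\emph{Step 4: the operator $P$.} We set $P:=\lambda\iota^*\Lambda_1^{-1}$. Its kernel is $\Lambda_1(Z_1^\perp)$, and $\|P\|\lesssim\lambda$. Its adjoint can be written as
\begin{equation*}
P^*=\lambda\Lambda^{-1}\iota',\qquad\iota':=\Lambda(\Lambda_1^{-1})^*\iota,\qquad\|\iota'-\iota\|\lesssim1/n .
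\end{equation*}
The range of $\iota'$ lies in $H_c$: if $\xi\perp H_c$, then $(\iota'z,\xi)=(\iota z,\Lambda_1^{-1}\Lambda\xi)=(\iota z,\xi)=0$. We may therefore apply \eqref{onHc} to
\begin{equation*}
(PR)^*=\lambda R^*\Lambda^{-1}\iota'\qquad\text{and}\qquad(PE)^*-W=\beta(\iota'-\iota).
\end{equation*}
This proves \eqref{storeB}.
\end{proof}

\subsection{The modified family of trajectories}

We now combine the two lemmas into a family of trajectories which is invariant under the shifts.

\begin{prop}\label{proplin}
There exist a finite-dimensional $A$-invariant subspace $H_c$, a skew-adjoint operator $A_2$ equal to $A$ on $H_c^\perp$, and a moderate linear map $\kappa_0:H\times L^2_\om(Y)\to U$ with the following properties. The restrictions of $A$ and $A_2$ to $H_c$ are moderate, and the range of $\kappa_0$ is a finite-dimensional subspace of $B^*\Do(A)$. If we set $\zeta(t):=e^{t(A_2-2\om)}\zeta$ and
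\begin{equation}\label{family}
u[\zeta,g](t):=-B^*\zeta(t)+\kappa_0(\zeta(t),\tau_tg),\qquad x[\zeta,g]:=GJg+Xu[\zeta,g],
\end{equation}
then
\begin{enumerate}
\item[(i)] $\|u[\zeta,g]-u_\zeta\|_{H^1_\om}\lesssim|\zeta|+\|g\|_\om$;
\item[(ii)] $\|Cx[0,g]\|_\om\le\frac3{4L}\|g\|_\om$;
\item[(iii)] $\Psi:\zeta\mapsto x[\zeta,0](0)$ is an isomorphism of $H$ with moderate inverse;
\item[(iv)] if $x[\zeta,g](0)=0$, then $\|Cx[\zeta,g]\|_*\le\frac3{4L}\|g\|_*$.
\end{enumerate}
\end{prop}

\begin{proof}
We apply Lemma \ref{lemstore}, with $n$ to be fixed at the end, and we identify $Z$ with $Z_1$ by any isometry. Every $\zeta\in H$ is written $\zeta=\xi+z$ with $\xi\in Z_1^\perp$ and $z\in Z$. We set
\begin{equation*}
A_2\zeta:=A_1\xi+\Sigma z,\qquad\kappa_0(\zeta,g):=B^*z+Vz+n^{1/4}W(z-\ell g).
\end{equation*}
The function $a(t):=e_z(t)-\ell\tau_tg$ satisfies $\|a\|_{H^2_\om}\lesssim|z|+\|g\|_\om$, and
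\begin{gather}
u[\zeta,g]=u^1_\xi+Ve_z+n^{1/4}Wa,\label{udec}\\
x[\zeta,g](t)=\Lambda_1e^{t(A_1-2\om)}\xi+w(t),\qquad w:=GJg+XVe_z+n^{1/4}XWa.\notag
\end{gather}
By \eqref{storeC}, the last term of $w$ is small:
\begin{equation}\label{invisible}
\|n^{1/4}XWa\|_{\cX}\lesssim n^{-1/4}(|z|+\|g\|_\om).
\end{equation}
Together with \eqref{GJ}, this gives (ii) for large $n$.

The same term is nevertheless the dominant one in $Pw(0)$. Indeed, $PR$ and $PE$ are moderate, so that \eqref{GJ} and \eqref{IBP} give
\begin{equation*}
|PGJg(0)|+|PXVe_z(0)|\lesssim|z|+\|g\|_\om .
\end{equation*}
On the other hand,
\begin{equation*}
PXWa(0)=PR\,XW(a'+\om a)(0)-PEWa(0).
\end{equation*}
By \eqref{storeB} and \eqref{storeC}, the distance from this vector to $-a(0)=\ell g-z$ is $\lesssim n^{-1/2}(|z|+\|g\|_\om)$. Therefore
\begin{equation}\label{read}
|n^{-1/4}Pw(0)+z-\ell g|\lesssim n^{-1/4}(|z|+\|g\|_\om).
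\end{equation}

Since $\ker P=\Lambda_1(Z_1^\perp)$, the equation $x[\zeta,g](0)=x_0$ is equivalent to
\begin{equation*}
Pw(0)=Px_0,\qquad\xi=\Lambda_1^{-1}(x_0-w(0)).
\end{equation*}
The first relation does not involve $\xi$, and it ensures that the second one defines an element of $Z_1^\perp$. If $g=0$ and $n$ is large, \eqref{read} shows that it has a unique solution $z$, with $|z|\le2|Px_0|$. Hence $\Psi$ is invertible and $\|\Psi^{-1}\|\lesssim\lambda$.

If $x_0=0$ and $n$ is large, \eqref{read} gives $|z-\ell g|\lesssim n^{-1/4}\|g\|_\om$. In this case
\begin{equation*}
x[\zeta,g](t)=w(t)-\Lambda_1e^{t(A_1-2\om)}\Lambda_1^{-1}w(0).
\end{equation*}
Using \eqref{invisible}, \eqref{storeA} and $\|e^{tA_1}-e^{tA}\|\le t/n$, we obtain
\begin{equation*}
\|x[\zeta,g]-Q(GJg+XVe_{\ell g})\|_{\cX}\lesssim n^{-1/4}\|g\|_\om .
\end{equation*}
As $8\delta=1/(2L)$, assertion (iv) follows from \eqref{eightdelta} for large $n$.

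All these requirements are met by a moderate $n$, which we now fix. Then $\lambda$ is moderate. This gives (iii) and the bounds on $\kappa_0$, $A|_{H_c}$ and $A_2|_{H_c}$. Finally, (i) follows from \eqref{udec}, because the contribution of the component of $\zeta$ in $H_c^\perp$ cancels.
\end{proof}

\section{On the closed-loop problem}\label{Closed}

\subsection{The nonlinear Gramian}

The main case of the next theorem is $N_1=0$. The perturbation $N_1$ will serve to treat superlinear terms.

\begin{thm}\label{thmconj}
Assume {\rm(H1)--(H5)}. There exists $c$, depending only on $A,B,C,J,T$, such that the following holds for every $M\ge\Theta^c$. Let
\begin{equation*}
N(x)=Jf(Cx)+N_1(x),
\end{equation*}
where $N_1:H\to H$ is $M^{-1}$-Lipschitz and $N_1(0)=0$. Then there exist a bijection $\Phi:H\to H$ and a map $\kappa:H\to U$, both vanishing at $0$, such that
\begin{itemize}
\item $\Phi$, $\Phi^{-1}$ and $\kappa$ are $M$-Lipschitz;
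\item $\kappa$ takes its values in a finite-dimensional subspace of $B^*\Do(A)$;
\item for every $\xi\in H$, if $\xi(t):=e^{-2\om t}e^{tA}\xi$, the functions
\begin{equation}\label{pair}
x(t):=\Phi(\xi(t)),\qquad u(t):=-B^*\xi(t)+\kappa(\xi(t))
\end{equation}
satisfy $x'=Ax+N(x)+Bu$ on $\R$.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: two fixed points.} Following the Lyapunov--Perron method, we consider the set $\mathcal M$ of triples $(\zeta,g,h)\in H\times L^2_\om(Y)\times L^2_\om(H)$ such that
\begin{equation}\label{fixed}
g=f(Cx),\qquad h=N_1(x),\qquad\text{where}\quad x:=x[\zeta,g]+Gh .
\end{equation}
We solve this system in two ways. In the first, the datum is $\zeta$. In the second, the datum is $x_0=x(0)$, and $\zeta$ is eliminated by means of
\begin{equation*}
\zeta=\Psi^{-1}\big(x_0-x[0,g](0)-Gh(0)\big).
\end{equation*}
In both cases, $x$ is the sum of a moderate linear function of the datum and of $\cT_1g+\cT_2h$, where $\cT_1$ and $\cT_2$ are moderate operators with values in $\cX$.

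Let $\|.\|_\bullet$ stand for $\|.\|_\om$ in the first case and for $\|.\|_*$ in the second. By (ii) and (iv) of Proposition \ref{proplin}, $\|C\cT_1g\|_\bullet\le\frac3{4L}\|g\|_\bullet$. Hence there is a moderate $M_1\ge1$ such that increments $(\dot g,\dot h)$ of the unknowns change the right-hand sides of \eqref{fixed} by at most
\begin{equation*}
\tfrac34\|\dot g\|_\bullet+M_1\|\dot h\|_\om
\qquad\text{and}\qquad
M^{-1}M_1\big(\|\dot g\|_\bullet+\|\dot h\|_\om\big),
\end{equation*}
in the norms $\|.\|_\bullet$ and $\|.\|_\om$ respectively. If $M\ge16M_1^2$, the map $(g,h)\mapsto(f(Cx),N_1(x))$ is thus a contraction of ratio $7/8$ for the norm $\|g\|_\bullet+2M_1\|h\|_\om$.

It follows that each of the two maps $(\zeta,g,h)\mapsto\zeta$ and $(\zeta,g,h)\mapsto x(0)$ is a bijection from $\mathcal M$ onto $H$, bi-Lipschitz with moderate constants. We write $(\zeta,g_\zeta,h_\zeta)$ for the elements of $\mathcal M$, and we set $\Phi_2(\zeta):=x(0)$. Then $\Phi_2$ is a bijection of $H$, bi-Lipschitz with moderate constants, and $\Phi_2(0)=0$.

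\emph{Step 2: invariance.} By \eqref{family}, $\tau_tx[\zeta,g]=x[\zeta(t),\tau_tg]$ for $t\ge0$. Hence $(\zeta(t),\tau_tg_\zeta,\tau_th_\zeta)$ belongs to $\mathcal M$, which means that
\begin{equation*}
x(t)=\Phi_2(\zeta(t)),\qquad u[\zeta,g_\zeta](t)=-B^*\zeta(t)+\kappa_0(\zeta(t),g_{\zeta(t)}).
\end{equation*}
By \eqref{fixed}, this pair satisfies $x'=Ax+N(x)+Bu$ for $t\ge0$. Replacing $\zeta$ by $\zeta(-s)$ with $s>0$ arbitrary, we see that the same formulas define a solution on $\R$.

\emph{Step 3: return to the free group.} It remains to replace $A_2$ by $A$. We use a logarithmic spiral, a standard device in the Lipschitz classification of linear flows (see \cite{KS}). Let $\sigma$ act as the identity on the component in $H_c^\perp$, and on the component $e\in H_c$ by $\sigma(0):=0$ and
\begin{equation*}
\sigma(e):=e^{\theta A_2}e^{-\theta A}e,\qquad\theta:=-\frac{\log|e|}{2\om}.
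\end{equation*}
This map preserves the norm, and its inverse is obtained by exchanging $A$ and $A_2$. On $H_c\setminus\{0\}$, the differentials of $\sigma$ and $\sigma^{-1}$ are bounded by $1+(\|A|_{H_c}\|+\|A_2|_{H_c}\|)/(2\om)$. Both maps are therefore Lipschitz with a moderate constant. Replacing $e$ by $e^{t(A-2\om)}e$ changes $\theta$ into $\theta+t$, so that
\begin{equation*}
\sigma\circ e^{t(A-2\om)}=e^{t(A_2-2\om)}\circ\sigma .
\end{equation*}
Since $\xi-\sigma(\xi)\in H_c$, the maps
\begin{equation*}
\Phi:=\Phi_2\circ\sigma,\qquad\kappa(\xi):=B^*(\xi-\sigma(\xi))+\kappa_0(\sigma(\xi),g_{\sigma(\xi)})
\end{equation*}
have all the required properties.
\end{proof}

\begin{rk}
The vector $\Phi(\xi)$ is the initial value of a solution of the nonlinear equation which tends to zero under the control $u_\xi(t)+\kappa(\xi(t))$. Without $N$ and $\kappa$, this is the definition of $\Lambda\xi$.
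\end{rk}

\subsection{Well-posedness and decay rate}

\begin{deff}
On the dense set $\Do_F:=\Phi(\Do(A))$ we define the feedback
\begin{equation}\label{F}
F(x):=-B^*\Phi^{-1}(x)+\kappa(\Phi^{-1}(x)).
\end{equation}
We also set $S(t):=\Phi\circ e^{-2\om t}e^{tA}\circ\Phi^{-1}$ for $t\in\R$.
\end{deff}

The following result is a nonlinear version of \cite[Theorem 3.1]{AV2}.

\begin{thm}\label{thmWP}
Under the assumptions of Theorem \ref{thmconj}, $S(t)$ is a continuous group of homeomorphisms of $H$ with the following properties.
\begin{enumerate}
\item[(i)] Its generator is the map $x\mapsto Ax+N(x)+BF(x)$, with domain $\Do_F$. For $x_0\in\Do_F$, the function $S(t)x_0$ belongs to $C^1(\R;H)$ and solves \eqref{openloop}-\eqref{feedback}.
\item[(ii)] For all $x_0,\tilde x_0\in H$ and $t\in\R$,
\begin{equation*}
M^{-2}e^{-2\om t}|x_0-\tilde x_0|\le|S(t)x_0-S(t)\tilde x_0|\le M^2e^{-2\om t}|x_0-\tilde x_0| .
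\end{equation*}
\item[(iii)] Let $h\in L^1(0,t_1;H)$ and let $x:[0,t_1]\to H$ be absolutely continuous. If $x(t)\in\Do_F$ and $x'=Ax+N(x)+BF(x)+h$ almost everywhere, then
\begin{equation*}
|x(t)-S(t)x(0)|\le M^2\int_0^te^{-2\om(t-s)}|h(s)|\ud s .
\end{equation*}
In particular, the solution in {\rm(i)} is unique for $t\ge0$.
\end{enumerate}
\end{thm}

\begin{proof}
The group property and (ii) follow from the definition of $S(t)$.

Let $x_0=\Phi(\xi)$ with $\xi\in\Do(A)$, and let $x,u$ be given by \eqref{pair}. The functions $\xi(\cdot)$ and $u_\xi$ belong to $H^1_\om$. As $\Phi$, $N$ and $\kappa$ are Lipschitz, so do $N(x)$ and $u$. Since $x\in\cX$, we have
\begin{equation*}
x(t)=\big(G\tau_tN(x)+X\tau_tu\big)(0),\qquad t\ge0,
\end{equation*}
and the shifts of an element of $H^1_\om$ form a $C^1$ curve in $L^2_\om$. Thus $x$ is of class $C^1$ on $[0,\infty)$, hence on $\R$ by the group property. The equation then holds at every time, with $u(t)=F(x(t))$. Conversely, if $S(t)\Phi(\xi)$ has a derivative at $t=0$, then $|\xi(t)-\xi|=O(t)$. In a Hilbert space this implies $\xi\in\Do(A)$. This proves (i).

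For (iii), we fix $\xi\in\Do(A)$ and consider the absolutely continuous function $\vartheta(t):=|\Phi^{-1}(x(t))-\xi(t)|$. By (i), for almost every $t$,
\begin{equation*}
x(t+s)=S(s)x(t)+sh(t)+o(s).
\end{equation*}
Hence $\vartheta(t+s)\le e^{-2\om s}\vartheta(t)+Ms|h(t)|+o(s)$ for $s>0$, that is, $\vartheta'\le-2\om\vartheta+M|h|$. We integrate this inequality and let $\xi$ tend to $\Phi^{-1}(x(0))$.
\end{proof}

\begin{rk}
For an arbitrary $x_0\in H$, the function $S(t)x_0$ is a locally uniform limit of the solutions in (i). It solves \eqref{openloop} with the control \eqref{pair}, which is the limit in $L^2_{\rm loc}(\R;U)$ of their feedback controls.
\end{rk}

\subsection{The domain of the feedback}

By Theorem \ref{thmWP}(i), every $x\in\Do_F$ satisfies $x+EF(x)\in\Do(A)$. For an unbounded control operator, this relation is the closed-loop boundary condition. For a bounded one, the equality of domains proved in \cite[Proposition 3.2]{AV2} has the following nonlinear analogue.

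\begin{prop}\label{propdom}
In Theorem \ref{thmconj}, assume that $B\in\Cont(U,H)$ and $N_1=0$. Then $\Do_F=\Do(A)$, and $\Phi$ is a bi-Lipschitz homeomorphism of $\Do(A)$.
\end{prop}

\begin{proof}
The group $\Lambda e^{t(A-2\om)}\Lambda^{-1}$ provides the solutions of $x'=(A-BB^*\Lambda^{-1})x$. The domain of its generator is therefore equal both to $\Lambda\Do(A)$ and to $\Do(A)$. By the closed graph theorem, $\Lambda$ is an automorphism of $\Do(A)$.

With $\zeta:=\sigma(\xi)$, we have
\begin{equation*}
\Phi(\xi)-\Lambda\xi=GJg_\zeta(0)+Xv(0),\qquad v:=\big(u[\zeta,g_\zeta]-u_\zeta\big)+u_{\zeta-\xi}.
\end{equation*}
By Proposition \ref{proplin}(i), and because $\zeta-\xi\in H_c$, the map $\xi\mapsto v$ is Lipschitz from $H$ to $H^1_\om(U)$. Here $E\in\Cont(U,\Do(A))$, so \eqref{GJ} and \eqref{IBP} show that $\Phi-\Lambda$ is Lipschitz from $H$ to $\Do(A)$. This proves the assertion for $\Phi$. For its inverse, we use
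\begin{equation*}
\Phi^{-1}(x)=\Lambda^{-1}\big(x-(\Phi-\Lambda)(\Phi^{-1}(x))\big).\qedhere
\end{equation*}
\end{proof}

\section{On the semilinear wave equation}\label{Wave}

Let $\Om\subset\R^d$, $d\ge2$, be a bounded domain with smooth boundary $\Gamma$ and outer normal $\nu$. The space variable is denoted by $q$. We fix an open set $\Gamma_0\subset\Gamma$ satisfying the multiplier condition
\begin{equation}\label{mult}
\{q\in\Gamma:\ (q-q_0)\cdot\nu(q)\ge0\}\subset\Gamma_0\qquad\text{for some }q_0\notin\overline\Om .
\end{equation}

\subsection{Boundary control}

We consider the system
\begin{equation}\label{wave}
\begin{cases}
y''-\Delta y=f(q,y)&\text{in }\Om,\\
y=u\,\mathbf 1_{\Gamma_0}&\text{on }\Gamma.
\end{cases}
\end{equation}
As usual, the equation with a right-hand side $g$ is understood by transposition:
\begin{equation}\label{transp}
\frac{\mathrm d^2}{\mathrm dt^2}\int_\Om y\psi=\int_\Om(y\Delta\psi+g\psi)-\int_{\Gamma_0}u\,\partial_\nu\psi,\qquad\psi\in H^2(\Om)\cap H^1_0(\Om).
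\end{equation}
It takes the form \eqref{openloop}, with $x=(y,y')$ and
\begin{gather*}
H=L^2(\Om)\times H^{-1}(\Om),\qquad\Do(A)=H^1_0(\Om)\times L^2(\Om),\\
U=L^2(\Gamma_0),\qquad Y=L^2(\Om),\qquad A(y_0,y_1)=(y_1,\Delta y_0),\\
B^*(y_0,y_1)=\partial_\nu\Delta^{-1}y_1|_{\Gamma_0},\qquad C(y_0,y_1)=y_0,\qquad Jg=(0,g).
\end{gather*}
Here $\Delta^{-1}$ is the inverse of the Dirichlet Laplacian, and the norm of $H^{-1}(\Om)$ is $\|(-\Delta)^{-1/2}\cdot\|_{L^2}$.

We shall use two known results, both valid under \eqref{mult} for a sufficiently large $T$, which we fix. The first is that (H2) holds \cite{LT83}, \cite{Lions}. The second is the Carleman estimate of L.~Baudouin, M.~de~Buhan and S.~Ervedoza \cite[\S2]{BBE}, in its version with no condition at the initial and final times: there exist $\varphi\in C^\infty([0,T]\times\overline\Om)$ and $s_0,c_3>0$ such that
\begin{equation}\label{Carleman}
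s^3\int_0^T\!\!\int_\Om e^{2s\varphi}w^2\le c_3\int_0^T\!\!\int_\Om e^{2s\varphi}(w''-\Delta w)^2+c_3s\int_0^T\!\!\int_{\Gamma_0}e^{2s\varphi}(\partial_\nu w)^2
\end{equation}
for all $s\ge s_0$ and all $w\in C^2([0,T]\times\overline\Om)$ vanishing on $[0,T]\times\Gamma$.

\begin{thm}\label{thmwave}
Assume that $d\ge2$ and that \eqref{mult} holds. Let $f(q,y)$ be measurable in $q$ and $L$-Lipschitz in $y$, with $L\ge1$ and $f(q,0)=0$. For every $\om\ge4\sqrt L$, the conclusions of Theorems \ref{thmconj} and \ref{thmWP} hold for \eqref{wave}, with
\begin{equation*}
M=\exp\big(c(\om+L^{2/3})\big)
\end{equation*}
or any larger number, where $c$ depends only on $\Om$ and $\Gamma_0$. In particular, the feedback \eqref{F} makes \eqref{wave} bi-Lipschitz conjugate to $e^{-2\om t}e^{tA}$ on the whole of $L^2(\Om)\times H^{-1}(\Om)$.
\end{thm}

\begin{proof}
Hypothesis (H1) is Weyl's law, and (H3) is clear. The operator $Ce^{-tA}J=-\sin(t\sqrt{-\Delta})/\sqrt{-\Delta}$ has norm at most $t$. The integral in (H5) is thus at most $\om^{-2}\le\delta$.

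We deduce (H4) from \eqref{Carleman} by the usual duality argument. Let $\rho(t)$ be the multiplication by $e^{-s\varphi(t,\cdot)}$. The first property in (H4) holds because $f$ acts pointwise. For the functions $w$ allowed in \eqref{Carleman}, consider the pairs
\begin{equation*}
\big(e^{s\varphi}(w''-\Delta w),\ \sqrt s\,e^{s\varphi}\partial_\nu w\big)\in L^2(0,T;Y)\times L^2(0,T;U).
\end{equation*}
Given $g$, the integral $\iint gw$ is a linear functional of this pair, of norm at most $\sqrt{c_3}s^{-3/2}\|\rho g\|_{L^2}$. We represent it by an element of the closure of the space of pairs, which we write as $(e^{-s\varphi}y,s^{-1/2}e^{-s\varphi}u)$. Then $y$ and $u$ depend linearly on $g$, and
\begin{gather*}
\|\rho y\|_{L^2}^2+s^{-1}\|e^{-s\varphi}u\|_{L^2}^2\le c_3s^{-3}\|\rho g\|_{L^2}^2,\\
\int_0^T\!\!\int_\Om y(w''-\Delta w)+\int_0^T\!\!\int_{\Gamma_0}u\,\partial_\nu w=\int_0^T\!\!\int_\Om gw .
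\end{gather*}
We take for $w$ the product of a Dirichlet eigenfunction $\psi$ and of an arbitrary $C^2$ function of $t$. This shows that $y$, $u$ and $g$, extended by zero, satisfy \eqref{transp} on the whole line for every eigenfunction $\psi$. Thus $y$ is the solution with source $g$, control $u$ and zero initial data, and its Cauchy data vanish at time $T$.

Hypothesis (H4) follows, with $K_0g:=u$ and $s:=\max(s_0,(16L\sqrt{c_3})^{2/3})$. For this choice, $\log\Theta$ is at most a constant multiple of $\om+L^{2/3}$.
\end{proof}

\begin{rk}
The exponential dependence of $M$ on $\om$ cannot be improved, even for $f=0$. Indeed, take compactly supported data. By finite speed of propagation, the norm of the solution at some time $t_0>0$ is bounded from below independently of the control. Theorem \ref{thmWP}(ii) then gives $M\ge c'e^{\om t_0}$ with $c'>0$.
\end{rk}

\subsection{Superlinear terms}

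The bound on $M$ is good enough to allow a logarithmic growth of $f'$. The exponent $3/2$ is the one that appears in the controllability results of \cite{CLM}.

\begin{thm}\label{thmlog}
Assume that $d\ge2$ and that \eqref{mult} holds. Let $f\in C^1(\R)$ satisfy $f(0)=0$ and
\begin{equation*}
f'(y)=o(\log^{3/2}|y|)\qquad\text{as }|y|\to\infty .
\end{equation*}
Let $c$ be the constant of Theorem \ref{thmwave}. For every sufficiently large $\om$, there exist a bijection $\Phi$ of $H$ and a map $\kappa:H\to U$, vanishing at $0$, such that $\Phi$, $\Phi^{-1}$ and $\kappa$ are $e^{2c\om}$-Lipschitz and the following holds. If $|x_0|\le e^{\om}$, then $S(t)x_0$ solves \eqref{wave} for $t\ge0$ with the control \eqref{pair}, and
\begin{equation*}
|S(t)x_0|\le e^{4c\om}e^{-2\om t}|x_0| .
\end{equation*}
If moreover $x_0\in\Do_F$, it is the only solution in $C^1([0,\infty);H)$ of the closed-loop problem with the feedback \eqref{F}.
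\end{thm}

\begin{proof}
Set $M:=e^{2c\om}$, $\varrho:=2M^2e^{\om}$ and $\alpha:=1/d$. We fix $b$ such that $b\alpha/2>\alpha(4c+1)+2c$, and we truncate $f$ at the level $r:=e^{b\om}$:
\begin{equation*}
f_r(y):=f\big(\max(-r,\min(y,r))\big).
\end{equation*}
The function $f_r$ is $L$-Lipschitz with $1\le L=o(\om^{3/2})$. For large $\om$ we thus have $4\sqrt L\le\om$ and $L^{2/3}\le\om$, so that Theorem \ref{thmwave} applies to $f_r$ with the above $M$.

Let $\Pi$ be the projection of $L^2(\Om)$ onto its closed ball of radius $\varrho$, and set
\begin{equation*}
N_1(y_0,y_1):=\big(0,(f-f_r)(\Pi y_0)\big).
\end{equation*}
The derivative of $f-f_r$ vanishes for $|y|<r$ and is $O(|y|^{\alpha/2})$ elsewhere. It is therefore bounded by $c_fr^{-\alpha/2}|y|^\alpha$, with $c_f$ independent of $r$. By H\"older's inequality and the embedding $L^{2/(1+\alpha)}(\Om)\subset H^{-1}(\Om)$, the Lipschitz constant of $N_1$ in $H$ is $O(r^{-\alpha/2}\varrho^\alpha)$. By the choice of $b$, it is at most $M^{-1}$ for large $\om$.

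We can now apply Theorems \ref{thmconj} and \ref{thmWP} to $N(x):=Jf_r(Cx)+N_1(x)$. This map coincides with the nonlinear term of \eqref{wave} for $|x|\le\varrho$. If $|x_0|\le e^{\om}$, then $|S(t)x_0|\le M^2e^{-2\om t}|x_0|\le\varrho/2$ for $t\ge0$, so $S(t)x_0$ solves \eqref{wave}. By Theorem \ref{thmWP}(iii), any $C^1$ solution of the closed-loop problem starting from $x_0$ equals $S(t)x_0$ as long as its norm is at most $\varrho$, and hence for all $t\ge0$.
\end{proof}

\begin{rk}
The ball of admissible data grows with the decay rate. In particular, every bounded set of data is stabilized by a single static feedback, at a rate that can be taken as large as we wish.
\end{rk}

\subsection{Distributed control}

Let $\chi\in C^\infty(\overline\Om)$ be equal to $1$ in a neighborhood of $\overline{\Gamma_0}$. We consider
\begin{equation}\label{waveint}
\begin{cases}
y''-\Delta y=f(q,y)+\chi u&\text{in }\Om,\\
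y=0&\text{on }\Gamma .
\end{cases}
\end{equation}
Here the feedback is defined everywhere, and the closed-loop problem is an ordinary Lipschitz perturbation of the wave equation.

\begin{thm}\label{thmint}
Let $\Om$, $\Gamma_0$, $f$ and $\om$ be as in Theorem \ref{thmwave}. There exist a globally Lipschitz map $F:H^1_0(\Om)\times L^2(\Om)\to L^2(\Om)$ and a bi-Lipschitz homeomorphism $\Phi$ of $H^1_0(\Om)\times L^2(\Om)$, both vanishing at $0$, such that all finite-energy solutions of \eqref{waveint} with $u=F(y,y')$ are given by \eqref{conj}.
\end{thm}

\begin{proof}
We keep $H,Y,A,C,J$ and $T$, and we take $U=H^{-1}(\Om)$ and $Bu=(0,\chi u)$. This operator is bounded, and $B^*(y_0,y_1)=\Delta(\chi\Delta^{-1}y_1)$. In particular $B^*$ is bounded from $\Do(A)$ to $L^2(\Om)$. Only (H4) and the lower bound in (H2) have to be checked.

Choose $\theta\in C^\infty(\overline\Om;[0,1])$ such that $\theta=0$ near $\overline{\Gamma_0}$ and $\chi=1$ near the support of $1-\theta$. Let $y$ satisfy \eqref{transp}. Using $\theta\psi$ as a test function, we see that $\theta y$ solves the wave equation with the homogeneous boundary condition and the right-hand side $g+v$, where
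\begin{equation*}
\la v,\psi\ra_{H^{-1},H^1_0}:=\int_\Om\Big(y\,(2\nabla\theta\cdot\nabla\psi+\psi\Delta\theta)+(\theta-1)g\psi\Big).
\end{equation*}
The function $v\in L^2(0,T;U)$ depends linearly and continuously on $(y,g)$, and $v=\chi v$. Since $|\theta y|\le|y|$, hypothesis (H4) is inherited from the boundary case.

Next, given initial data in $H$, let $y$ be a solution of \eqref{transp} with $g=0$ that is driven to rest at time $T$, and let $y^0$ be the free solution. Let $\eta(t)$ be smooth, equal to $1$ near $0$ and to $0$ near $T$. By the same computation, $\theta y+\eta(1-\theta)y^0$ solves the linear equation with a distributed control in $L^2(0,T;U)$. It has the given initial data and is at rest at time $T$. The lower bound in (H2) follows by duality.

Theorems \ref{thmconj} and \ref{thmWP} and Proposition \ref{propdom} now apply. The map $\Phi$ is a bi-Lipschitz homeomorphism of $\Do(A)=H^1_0(\Om)\times L^2(\Om)$, and $\kappa$ is Lipschitz with values in a finite-dimensional subspace of $L^2(\Om)$. Hence the feedback \eqref{F} is Lipschitz from $\Do(A)$ to $L^2(\Om)$. The closed-loop problem has then a unique finite-energy solution for each $x_0\in\Do(A)$, and this solution is $S(t)x_0$.
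\end{proof}

\begin{rks}${}$
\begin{itemize}
\item Our bounds on the rank of $\kappa$ and on the frequency $\lambda$ are exponential in $\om+L^{2/3}$. We do not know whether the correction $\kappa$ can be omitted when $\om$ is large.
\item Theorem \ref{thmlog} is only semiglobal. We have not proved that a single feedback stabilizes all data when $f$ is superlinear.
\end{itemize}
\end{rks}

\end{document}
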